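# On Characterizing Learnability from Noisy and Incomplete Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Decatur and Gennaro proved that a statistical query (SQ) algorithm whose queries each read a constant number of attributes can be run on examples with random attribute noise, provided that the noise rate $\nu$ is known or closely approximated. We weaken the hypothesis of this theorem and strengthen its conclusion for every Boolean class that is closed under adding irrelevant attributes. Suppose that such a class is learnable from $\mathrm{poly}(n,1/\epsilon,1/\delta,1/(1-2\nu))$ noisy examples by a learner that knows $\nu$ and has unlimited computation. We show that it is then learnable in polynomial time with no information about $\nu$.

These classes are exactly those with constant view SQ algorithms, and exactly those learnable from randomly covered attributes. We characterize them by an algebraic parameter, the *witness degree* $d$, and show that the optimal exponent of $1/(1-2\nu)$ in the sample complexity is $2d$. Lower bounds show that knowledge of the rate cannot in general be removed without the closure assumption, or for logarithmic view, or when a classification noise rate is also unknown.

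## 1 Introduction

We study Valiant's PAC model [18] when the attributes of the training examples are unreliable. Under *attribute noise*, each bit of an instance is flipped independently with probability $\nu<1/2$. Under *covering*, each bit is hidden independently with probability $\rho<1$. The learner must produce a hypothesis that is accurate on uncorrupted instances from an arbitrary distribution. Its resources may grow polynomially with $1/(1-2\nu)$ or $1/(1-\rho)$.

Shackelford and Volper [14] learned $k$-DNF under attribute noise of known rate. Decatur and Gennaro [6] derived this from a general theorem about the statistical query model of Kearns [9]. They called the largest number of attributes read by a query the *view* of an algorithm, and simulated any algorithm of view $w$ in time polynomial in $2^w$ and $(1-2\nu)^{-w}$. The simulation must be given $\nu$, at least to inverse polynomial accuracy. Goldman and Sloan [7] learned conjunctions without that information. Later work includes the uniform distribution results of Bshouty, Jackson and Tamon [4] and the list learning model of Cheraghchi et al. [5]. We know of no general distribution-free theorem for an unknown rate, and of no converse to the theorem of [6].

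We first remove the need to know the rate. Call a class *paddable* if it is closed under adding irrelevant attributes, as all the Boolean classes listed in [6] are. We show that every constant view SQ algorithm for a paddable class can be simulated in polynomial time without even an upper bound on $\nu$. The existence of the algorithm forces the positive or the negative instances of each target to satisfy a polynomial equation of low degree. Noise destroys all such equations, so the rate can be found by undoing more and more noise until an equation appears.

The principle of this last step is used for Gaussian noise by Kukush, Markovsky and Van Huffel [12]. Usevich and Markovsky [17] treat higher degrees and describe Shklyar's consistency theorem. There the equation is an assumption on the data. Here we derive it from learnability, and we prove finite sample bounds for every distribution on the cube.

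We next show that constant view is necessary. For any class, a learner that uses $\mathrm{poly}(n,1/\epsilon,1/\delta)\cdot(1-2\nu)^{-c}$ examples can be converted to an SQ algorithm of view $\lfloor c/2\rfloor$. Abbe, Pereira and Singer [1] found a corresponding link between noise exponents and orders of moments in the Boolean multireference alignment problem.

We then determine which paddable classes have constant view algorithms. Birkendorf et al. [3] gave an information-theoretic characterization of learnability in the related model of restricted focus of attention [2], and our use of indistinguishable learning problems is in the spirit of theirs. Our condition is algebraic: up to complementing the whole class, the targets are zero sets of constant degree polynomials, with a quantitative bound on the coefficients. One polynomial time algorithm learns all such classes. Its hypothesis is a level set of the Christoffel function, which Lasserre and Pauwels [13] use to estimate supports. Thus a paddable class that is learnable from polynomially many noisy examples is always learnable in polynomial time.

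The same characterization holds for covering. Kou, Wang and Meka [11] recently asked which classes are learnable from covered examples, and settled the question for halfspaces with a margin at a fixed covering rate. Our characterization concerns the definition in [6], in which a single polynomial bounds the cost at all rates. It does not classify what is learnable at one fixed rate.

Section 2 gives the definitions, and Section 3 the simulation at an unknown rate. Section 4 proves that restricted view is necessary. Section 5 relates view to witness degree. Section 6 combines these results and applies them to specific classes, and Section 7 gives the lower bounds.

## 2 Learning Models

This section fixes the models and the notation. Logarithms are to base 2.

### 2.1 PAC Learning from Corrupted Examples

A class $\mathcal F$ consists of sets $\mathcal F_n$ of functions $f:\{-1,1\}^n\to\{0,1\}$. We leave aside classes containing only constant functions. The class is *paddable* if, for each $f\in\mathcal F_n$ and each $k$, the functions $(x,v)\mapsto f(x)$ and $(v,x)\mapsto f(x)$, with $v\in\{-1,1\}^k$, belong to $\mathcal F_{n+k}$.

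For every target $f\in\mathcal F_n$ and every distribution $D$, a learner must output with probability $1-\delta$ an *$\epsilon$-good* hypothesis $h$, meaning that $\Pr_D[h(x)\ne f(x)]\le\epsilon$. Its examples $\langle x,f(x)\rangle$ are subject to attribute noise of rate $\nu$ or to covering of rate $\rho$. We write
$$\theta=1-2\nu .$$
With *classification noise*, the label is also flipped independently with probability $\eta<1/2$. Except in Proposition 3, $\eta$ is known.

A learner is *sample-efficient* if its number of examples is polynomial in $n$, $1/\epsilon$, $1/\delta$ and whichever of $1/\theta$, $1/(1-\rho)$ and $1/(1-2\eta)$ apply. It is *efficient* if its running time is polynomial as well. When $\nu$ is *unknown*, the learner is told nothing about it. The resource bounds then refer to the true $\theta$, and must hold on the event of probability $1-\delta$ on which the learner succeeds.

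### 2.2 Statistical Queries

An SQ algorithm submits a $\{0,1\}$-valued function $\chi$ of a labelled example, together with the list of attributes that $\chi$ reads. It receives $\mathbf E_D[\chi(x,f(x))]$ up to an additive error $\tau\le1$, the *tolerance*. The algorithm has *view* $w$ if every list has at most $w$ entries. It is *query-efficient* if $1/\tau$ and the number of queries are polynomial in $n$, $1/\epsilon$ and $1/\delta$. It is *efficient* if its running time and the time to evaluate its queries are also polynomial.

### 2.3 Polynomials and Witnesses

We identify a real function on the cube with its multilinear expansion $p=\sum_A\hat p(A)x_A$, where $x_A=\prod_{i\in A}x_i$. "Degree $d$" means degree at most $d$. The Euclidean norm of the coefficient vector is $\|p\|$, and Parseval's identity gives $\|p\|\le\max_x|p(x)|$. When the degree $d$ is understood, we put $\phi(x)=(x_A)_{|A|\le d}$ and let $N\le(n+1)^d$ be the length of this vector. Thus $p(x)=\langle p,\phi(x)\rangle$.

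The operator $T_t$ multiplies $x_A$ by $t^{|A|}$. For $b\in\{0,1\}$ let
$$L_b(p)=\mathbf E_D\big[p(x)\,\mathbf 1[f(x)=b]\big].$$
An example $\langle x',y'\rangle$ with attribute and classification noise satisfies
$$\mathbf E\left[p(x')\,\frac{\mathbf 1[y'=b]-\eta}{1-2\eta}\right]=L_b(T_\theta p).\tag{1}$$

A *$(\gamma,W)$-witness* for a point $z$ with respect to $f$ is a polynomial $p$ such that
$$p(z)=1,\qquad p\ge-\gamma\text{ on the cube},\qquad p(x)\le\gamma\text{ whenever }f(x)\ne f(z),\qquad\|p\|\le W.$$
A witness is *exact* if $\gamma=0$. If we fix the degree and drop the norm bound, then minimizing $\gamma\ge0$ is a feasible linear program, so its optimum is attained. Hence either $z$ has an exact witness of that degree, or there is a $\gamma_0>0$ such that it has no $(\gamma,W)$-witness of that degree for any $\gamma\le\gamma_0$ and any $W$.

The *witness degree* of $\mathcal F$ is the least $d$ for which there are a label $b$ and a polynomial $W$ with the following property. For all $n$, all $f\in\mathcal F_n$ and all $\gamma\in(0,1)$, every $z$ with $f(z)\ne b$ has a $(\gamma,W(n,1/\gamma))$-witness of degree $d$. If there is no such $d$, the witness degree is infinite.

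When the witness degree is $d$, summing exact witnesses shows that each $f^{-1}(b)$ is the zero set of a nonnegative polynomial of degree $d$. The notion is therefore a quantitative relative of nondeterministic degree [19] and of the one-sided approximations used in reliable learning [8].

## 3 Attribute Noise of Unknown Rate

In this section we simulate restricted view algorithms without being told the noise rate.

**Theorem 1** *Let $\mathcal F$ be paddable, and let $\mathcal A$ be an SQ algorithm for $\mathcal F$ that has view $w\ge1$ on instances of length at most $2n$, for all $\epsilon$ and $\delta$. Then $\mathcal F_n$ is PAC learnable with attribute noise of unknown rate $\nu<1/2$ and classification noise of known rate $\eta<1/2$. If $\mathcal A$ has tolerance $\tau$ with parameters $n,\epsilon,\delta/4$, then the time is polynomial in*
$$(2n/\tau)^w,\quad(1-2\nu)^{-w},\quad(1-2\eta)^{-1},\quad 1/\epsilon,\quad\log(1/\delta)$$
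*and the time to run $\mathcal A$ and evaluate its queries. The hypothesis is a constant or the output of $\mathcal A$.*

**Note:** For an efficient algorithm of constant view, the resulting learner is efficient. Proposition 2 shows that a factor $n^{\Omega(w)}$ is unavoidable.

The proof has three steps: we obtain an equation for the target, use it to estimate $\theta$, and answer the queries of $\mathcal A$. Only the first step uses padding.

**Lemma 2** *Let $\mathcal F$ be paddable, $f\in\mathcal F_n$, $g\in\mathcal F_k$, $f(z)=0$, $g(u)=1$ and $0<\gamma<1$. Suppose that an SQ algorithm of view $w$ and tolerance $\tau$ learns $\mathcal F_{n+k}$ with $\epsilon=\gamma/4$ and $\delta=1/3$. Then $z$ has a $(\gamma,4/\tau)$-witness of degree $w$ with respect to $f$, or $u$ has one with respect to $g$.*

**Proof:** Put $W=4/\tau$ and suppose that neither witness exists. With $\phi$ of degree $w$, consider the compact convex set
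$$\mathcal K=\frac1\gamma\,\mathrm{conv}\Big(\{0\}\cup\{\phi(x):f(x)=1\}\cup\{-\phi(x):x\in\{-1,1\}^n\}\Big)+\{e:\|e\|\le1/W\}.$$
If $\phi(z)\notin\mathcal K$, a separating hyperplane gives a polynomial $p$ of degree $w$ with
$$p(z)>\frac1\gamma\max\Big(0,\ \max_{f(x)=1}p(x),\ \max_x(-p(x))\Big)+\frac{\|p\|}{W}.$$
Then $p/p(z)$ is a witness. So $\phi(z)\in\mathcal K$. Thus there are nonnegative measures $\alpha^+$ on $f^{-1}(1)$ and $\alpha^-$ on the cube, of combined mass at most $1/\gamma$, such that every $q$ of degree $w$ satisfies
$$|q(z)+\alpha^-(q)-\alpha^+(q)|\le\|q\|/W.\tag{2}$$
Here $\alpha(q)=\sum_x\alpha(x)q(x)$. In the same way there are $\beta^+$ on $g^{-1}(0)$ and $\beta^-$ on $\{-1,1\}^k$, of combined mass at most $1/\gamma$, with
$$|q(u)+\beta^-(q)-\beta^+(q)|\le\|q\|/W.\tag{3}$$

Write $[z]$ for the unit mass at $z$. Define two measures on labelled instances $(x,v)$ of length $n+k$:

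| | label 1 | label 0 |
|---|---|---|
| $\mu$ | $\alpha^+\times[u]$ | $[z]\times([u]+\beta^-)$ |
| $\mu'$ | $([z]+\alpha^-)\times[u]$ | $[z]\times\beta^+$ |

The labels of $\mu$ agree with the target $(x,v)\mapsto f(x)$, and those of $\mu'$ agree with $(x,v)\mapsto g(v)$. Both targets are in $\mathcal F_{n+k}$.

For a query $\chi$ of view $w$, the functions $\chi(\cdot,u,1)$ and $\chi(z,\cdot,0)$ have degree $w$ and norm at most 1. By (2) and (3), $|\mu(\chi)-\mu'(\chi)|\le2/W$. In particular the total masses $Z$ and $Z'$ differ by at most $2/W$. Both masses lie in $[1,3/\gamma]$, so
$$\left|\frac{\mu(\chi)}Z-\frac{\mu'(\chi)}{Z'}\right|\le\frac4W=\tau.$$
The exact answers for $\mu/Z$ are therefore legal answers for $\mu'/Z'$. Given these answers, the algorithm outputs with probability at least $1/3$ a hypothesis that is $\gamma/4$-good for both distributions. This is impossible, because $(z,u)$ has probability at least $\gamma/3$ in each and has opposite labels in the two. $\square$

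For the second step, fix $d\ge1$. We test a guess for $\theta$ against one of two families of polynomials:
$$\mathcal P_{\rm sq}=\{p^2:\deg p\le d,\ \|p\|=1\},\qquad\mathcal P_+=\{p:\deg p\le d,\ \|p\|=1,\ p\ge0\text{ on the cube}\}.$$
The first gives an efficient test, and the second will give the optimal exponent in Section 6. The next lemma says that noise moves all the tests away from zero. It applies also to functionals that do not come from a distribution. Its proof is in the Appendix.

**Lemma 3** *Let $\mathcal P$ be $\mathcal P_{\rm sq}$ or $\mathcal P_+$, let $0<\kappa<1$, and put $c_0=\kappa^d/(4^dN)$. If a linear functional $L$ is nonnegative on $\mathcal P$, then $L(T_tP)\ge c_0L(1)$ for all $P\in\mathcal P$ and $0\le t\le1-\kappa$.*

**Lemma 4** *Let $(\mathcal P,r)$ be $(\mathcal P_{\rm sq},2d)$ or $(\mathcal P_+,d)$, and let $0<\kappa\le1/5$. Suppose that both labels have probability at least $\epsilon/2$, and that some member of $\mathcal P$ vanishes on $f^{-1}(0)$ or on $f^{-1}(1)$. Then, without knowing $\nu$, one can find with probability $1-\delta$ a number $s\in(0,1]$ with $|\theta/s-1|\le3\kappa$, using*
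$$(n/\kappa)^{O(d)}\,\epsilon^{-2}(1-2\eta)^{-2}\,\theta^{-2r}\log\frac{\log(4/\theta)}\delta$$
*examples. For $\mathcal P_{\rm sq}$ the time is polynomial in this bound.*

**Proof:** Put $a=c_0\epsilon/2$ and
$$\lambda(s)=\min_{b\in\{0,1\}}\ \min_{P\in\mathcal P}\ L_b(T_{\theta/s}P).$$
If $\theta/s\le1-\kappa$, then Lemma 3 applied to $L_0$ and $L_1$ gives $\lambda(s)\ge a$.

If $s/\theta\le1-\kappa$, then $\lambda(s)<0$. To see this, let $P_0\in\mathcal P$ vanish on $f^{-1}(b)$. If $\lambda(s)\ge0$, then Lemma 3 applies to $L=L_b\circ T_{\theta/s}$ with $t=s/\theta$. It gives $0=L_b(P_0)\ge a$, a contradiction.

For $j=0,1,2,\dots$ the algorithm sets $s=(1-\kappa)^j$ and estimates $\lambda(s)$ to within $a/3$, with failure probability $\delta/(2(j+1)^2)$. It outputs the first $s$ whose estimate is below $a/2$. If all estimates are accurate, it does not stop while $\theta/s\le1-\kappa$, and it stops no later than the first $s\le(1-\kappa)\theta$. Hence the output satisfies
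$$1-\kappa<\theta/s<(1-\kappa)^{-2}\le1+3\kappa.$$

It remains to estimate $\lambda(s)$. Every $P\in\mathcal P$ has degree $r$ and $\sum_A|\hat P(A)|\le N$, and
$$L_b(T_{\theta/s}P)=\sum_A\hat P(A)\,s^{-|A|}L_b(T_\theta x_A).$$
It is enough to estimate the at most $2N^2$ numbers $L_b(T_\theta x_A)$ with $|A|\le r$ to within $as^r/(4N)$, and to compute the resulting minimum to within $a/12$. By (1), each of these numbers is the mean of an observable variable bounded by $1/(1-2\eta)$. There are $O(\kappa^{-1}\log(4/\theta))$ rounds, and the sum of $s^{-2r}$ over them is at most $2^{O(d)}\kappa^{-1}\theta^{-2r}$. Hoeffding's inequality gives the stated sample size.

For $\mathcal P_{\rm sq}$, the minimum over $P$ is the least eigenvalue of the symmetric $N\times N$ matrix with entries $L_b(T_{\theta/s}x_{A\triangle B})$. It can be approximated in polynomial time. $\square$

For the third step we invert the noise by sampling with signs, as is done in quantum error mitigation [16]. With $s=\theta$, this also removes the factor $2^w$ from Theorem 1 of [6].

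**Lemma 5** *Given $s\in(0,1]$ with $|\theta/s-1|\le\tau/(4w)$, a query $\chi$ of view $w$ can be answered to within $\tau$, with probability $1-\delta$, using $O(\theta^{-2w}(1-2\eta)^{-2}\tau^{-2}\log(2/\delta))$ examples and evaluations of $\chi$.*

**Proof:** We may assume that $\chi$ reads exactly $w$ attributes. Draw $\langle x',y'\rangle$, and obtain $x''$ by flipping each of these attributes independently with probability $(1-s)/2$. Let $\sigma$ be $-1$ raised to the number of flips. For a set $A$ of attributes read by $\chi$, we have $\mathbf E[\sigma x''_A\mid x']=s^{w-|A|}x'_A$. By (1), the variable
$$Y=s^{-w}\sigma\sum_b\chi(x'',b)\,\frac{\mathbf 1[y'=b]-\eta}{1-2\eta}$$
has mean $\sum_bL_b(T_t\chi(\cdot,b))$, where $t=\theta/s$. The correct answer is this expression at $t=1$.

On functions of these $w$ attributes, $T_t=\prod_i(I-(1-t)D_i)$, where $D_ig(x)$ is half the difference between $g(x)$ and its value after flipping bit $i$. No $D_i$ increases the maximum norm. So the bias is at most $(1+|1-t|)^w-1\le\tau/2$. Finally $|Y|\le s^{-w}/(1-2\eta)\le2\theta^{-w}/(1-2\eta)$, and Hoeffding's inequality applies. $\square$

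**Proof of Theorem 1:** Using (1), estimate the probabilities of the two labels to within $\epsilon/4$. If one estimate is at most $3\epsilon/4$, output the other label as a constant hypothesis. Otherwise both labels have probability at least $\epsilon/2$, and there are points $z,u$ with $f(z)=0$ and $f(u)=1$.

One of these points has an exact witness $p$ of degree $w$. If neither did, then for small enough $\gamma$ neither would have a $(\gamma,W)$-witness of degree $w$ for any $W$, contrary to Lemma 2 with $g=f$. The polynomial $p^2/\|p\|^2$ lies in $\mathcal P_{\rm sq}$ for $d=w$ and vanishes on all instances of one label.

Run the algorithm of Lemma 4 with $\kappa=\tau/(12w)$. It does not need to know $p$. Then run $\mathcal A$, answering its queries by Lemma 5. Allow failure probability $\delta/4$ each for the label estimates, the rate estimate, the collection of answers, and $\mathcal A$. We may assume $w\le2n$, and the time bound follows. $\square$

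If an equation is available for another reason, the same proof needs neither padding nor a view bound independent of $\epsilon$.

**Corollary 6** *Let $d$ be a constant. Suppose that for each nonconstant $f\in\mathcal F$, some nonzero polynomial of degree $d$ vanishes on $f^{-1}(0)$ or on $f^{-1}(1)$. Then any efficient SQ algorithm of view $w$ for $\mathcal F$, even one designed for a particular distribution, yields a learner for unknown $\nu$ whose time is polynomial in $(1-2\nu)^{-w}$ and the usual parameters.*

## 4 The Necessity of Restricted View

We now reverse the simulations of [6]. No closure assumption is needed in this section.

**Theorem 7** *Let $w\ge0$ be an integer, $c$ a constant, and $K$ a polynomial in $n$, $1/\epsilon$ and $1/\delta$. Suppose that one of the following holds.*

- *$\mathcal F$ is learnable at every known attribute noise rate from $K\theta^{-c}$ examples, and $c<2w+2$.*
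- *$\mathcal F$ is learnable at every known covering rate from $K(1-\rho)^{-c}$ examples, and $c<w+1$.*

*Then $\mathcal F$ has a query-efficient SQ algorithm of view $w$. This algorithm is efficient if the given learner is efficient.*

**Proof:** We choose a very high rate of corruption and manufacture the learner's sample from queries.

Consider attribute noise first. Since $c<2w+2$, we can choose an inverse polynomial $\theta\le1/(4n)$ such that the sample size $m\le K\theta^{-c}$ satisfies $m(n\theta)^{2w+2}\le\delta^2$. A noisy example has distribution
$$\mu(x,b)=2^{-n}\sum_A\theta^{|A|}L_b(x_A)\,x_A.$$
Let $\tilde\mu$ be the same sum restricted to $|A|\le w$, and let $\pi_b=L_b(1)$. We have $|L_b(x_A)|\le\pi_b$ and $\sum_{|A|\ge k}\theta^{|A|}\le\frac43(n\theta)^k$. Therefore
$$\tilde\mu(x,b)\ge\tfrac23\,2^{-n}\pi_b,\qquad|\mu(x,b)-\tilde\mu(x,b)|\le\tfrac43\,2^{-n}\pi_b(n\theta)^{w+1}.$$
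In particular $\tilde\mu$ is a probability distribution. Omitting any label of probability zero, we obtain for the relative entropy in nats
$$\mathrm{KL}(\mu\,\|\,\tilde\mu)\le\sum_{x,b}\frac{(\mu(x,b)-\tilde\mu(x,b))^2}{\tilde\mu(x,b)}\le3(n\theta)^{2w+2}.$$
By additivity and Pinsker's inequality, samples of size $m$ from $\mu$ and $\tilde\mu$ are within total variation distance $2\delta$.

Each $L_b(x_A)$ with $|A|\le w$ is a difference of two queries of view $w$. Estimate all of them to within $\delta/m$, taking $\hat\pi_1\in[0,1]$ and $\hat\pi_0=1-\hat\pi_1$. Clip the other estimates to $[-\hat\pi_b,\hat\pi_b]$, which preserves their accuracy. Substituting the estimates in $\tilde\mu$ gives a probability distribution $\hat\mu$ within distance $2\delta/m$ of $\tilde\mu$.

Given the label, the density of $\hat\mu$ with respect to the uniform distribution lies in $[2/3,4/3]$. So rejection sampling produces $m$ examples in polynomial time, except with probability $\delta$. Run the learner on them, cutting it off at its time bound if it has one. It fails with probability at most $6\delta$ in total, and we rescale $\delta$.

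For covering, choose an inverse polynomial $1-\rho$ with $m\,(n(1-\rho))^{w+1}\le\delta$. Draw the set of uncovered attributes for each of the $m$ examples. Except with probability $\delta$, every set has at most $w$ members. For each set, at most $2^{w+1}$ queries of view $w$ and inverse polynomial tolerance give the joint distribution of its attributes and the label to within distance $\delta/m$. Sample the example from that estimate, and finish as before. $\square$

## 5 View and Witness Degree

In this section we show that the least view of a query-efficient algorithm for a paddable class equals the witness degree. Doubling the view then makes the algorithm efficient.

We use a theorem of Kothari, Kovacs-Deak, Wang and Yang [10, Theorem 4]. If a Boolean function equals $p/q$ on the cube, where $p$ and $q$ have degree $w$ and $q$ has no zero on the cube, then the function has a decision tree of depth at most $16w^4$.

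**Theorem 8** *If a paddable class $\mathcal F$ has a query-efficient SQ algorithm of constant view $w$, then its witness degree is at most $w$.*

**Proof:** All witnesses in this proof have degree $w$. Let $\tau(n,\epsilon)$ be an inverse polynomial lower bound on the tolerance at $\delta=1/3$.

Suppose first that some $g\in\mathcal F_k$ has a positive point $u$ with no exact witness. Then there is a $\gamma_0>0$ such that $u$ has no $(\gamma,W)$-witness for any $\gamma\le\gamma_0$ and any $W$. Given $\gamma\in(0,1)$, put $\gamma'=\min(\gamma,\gamma_0)$. By Lemma 2, every negative point of every $f\in\mathcal F_n$ has a $(\gamma',\,4/\tau(n+k,\gamma'/4))$-witness. Since $k$ and $\gamma_0$ are constants, the definition of witness degree holds with $b=1$.

If some function in $\mathcal F$ has a negative point with no exact witness, the symmetric argument gives the result with $b=0$.

In the remaining case every point of every $f\in\mathcal F$ has an exact witness. Let $p$ be the sum of the witnesses of the positive points of $f$, and $q$ the sum for the negative points. Then $p+q>0$ on the cube and $f=p/(p+q)$. By the theorem quoted above, $f$ depends on at most $2^{16w^4}$ variables.

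An exact witness for $z$ remains one when the irrelevant variables are fixed to their values in $z$. Up to renaming variables, only finitely many pairs of a function and a point are left. Choose one exact witness for each pair that occurs. Their norms are bounded by a constant, as required. $\square$

**Theorem 9** *A class of finite witness degree $d$ has an efficient SQ algorithm of view $2d$ and a query-efficient SQ algorithm of view $d$.*

**Note:** Both algorithms depend on the class only through $d$, the label $b$ and the polynomial $W$.

**Proof:** By symmetry assume $b=1$. Put $\gamma=\epsilon/(5N)$ and $W=W(n,1/\gamma)$. Each hypothesis below will reject every negative point, and will reject positive points of total probability at most $\epsilon$.

*The efficient algorithm.* Let $M=\mathbf E_D[f(x)\phi(x)\phi(x)^{\mathsf T}]$ and $\xi=\gamma/W^2$. Each entry of $M$ is a difference of two queries of view $2d$. Obtain a symmetric matrix $\hat M$ whose entries are within $\xi/N$ of those of $M$, and put $R=\hat M+2\xi I$. Then
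$$M+\xi I\preceq R\preceq M+3\xi I.$$
Define $h(x)=1$ if and only if $\phi(x)^{\mathsf T}R^{-1}\phi(x)\le N/\epsilon$.

We have
$$\mathbf E_D[f(x)\,\phi(x)^{\mathsf T}R^{-1}\phi(x)]=\mathrm{tr}(R^{-1}M)\le N.$$
By Markov's inequality the rejected positive points have probability at most $\epsilon$.

Let $z$ be negative, with witness $p$. Since $|p|\le\gamma$ on the positive points,
$$p^{\mathsf T}Rp\le\gamma^2+3\xi W^2\le4\gamma<\epsilon/N.$$
By Cauchy–Schwarz, $1=p(z)^2\le(p^{\mathsf T}Rp)\,(\phi(z)^{\mathsf T}R^{-1}\phi(z))$. Hence $h(z)=0$.

*The algorithm of view $d$.* Let $v=\mathbf E_D[f(x)\phi(x)]$, and obtain $\hat v$ with $\|\hat v-v\|\le\gamma/W$. Call a nonnegative measure $\alpha$ on the cube *feasible* if it has mass at most 1 and $\|\sum_x\alpha(x)\phi(x)-\hat v\|\le\gamma/W$. The restriction of $D$ to the positive points is feasible. Define $h(x)=1$ if and only if some feasible $\alpha$ has $\alpha(x)\ge\epsilon/N$.

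Suppose that the rejected positive points have probability above $\epsilon$. By Carathéodory's theorem for cones, their part of $D$ can be replaced by a measure on at most $N$ of them with the same weighted sum of the vectors $\phi(x)$. The mass is unchanged, since one coordinate of $\phi$ is constant. We obtain a feasible measure that gives more than $\epsilon/N$ to a rejected point, a contradiction.

If $z$ is negative with witness $p$, then every feasible $\alpha$ satisfies
$$\alpha(z)-\gamma\le\alpha(p)\le\langle p,v\rangle+2\gamma\le3\gamma.$$
So $\alpha(z)\le4\gamma<\epsilon/N$, and $h(z)=0$. $\square$

## 6 Classes Learnable from Noisy and Incomplete Examples

We collect the preceding results in one theorem, and then apply it to several classes.

**Theorem 10** *For a paddable class $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ has an efficient SQ algorithm of constant view.*
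2. *$\mathcal F$ has a sample-efficient learner for attribute noise of known rate.*
3. *$\mathcal F$ has a sample-efficient learner for covering.*
4. *$\mathcal F$ has finite witness degree.*
5. *$\mathcal F$ has an efficient learner for attribute noise of unknown rate together with classification noise of known rate.*

*Moreover, let the witness degree be $d<\infty$. Up to factors polynomial in $n$, $1/\epsilon$ and $1/\delta$, and with no limit on computation:*

- *With known $\nu$, $(1-2\nu)^{-c}$ examples suffice if and only if $c\ge2d$.*
- *With unknown $\nu$, $(1-2\nu)^{-2d}\log\log\frac4{1-2\nu}$ examples suffice.*
- *With covering, $(1-\rho)^{-c}$ examples suffice if and only if $c\ge d$.*

**Proof:** Theorem 1 shows that 1 implies 5. Statement 5 implies 2, since a learner that knows $\nu$ can stop at its resource bound. Statement 1 implies 3 by the simulation in [6]: a query of view $w$ is estimated from the examples in which its attributes are all uncovered, and these occur with probability at least $(1-\rho)^w$. By Theorem 7, each of 2 and 3 yields a query-efficient algorithm of constant view, and Theorem 8 then gives 4. Theorem 9 shows that 4 implies 1.

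For the upper bounds, take the algorithm of view $d$ from Theorem 9. With covering, use the simulation just described. With known $\nu$, use Lemma 5 with $s=\theta$. With unknown $\nu$, follow the proof of Theorem 1 but use $\mathcal P_+$ in Lemma 4. This is allowed because a normalized exact witness belongs to $\mathcal P_+$.

If $c<2d$ sufficed for attribute noise, or $c<d$ for covering, then Theorem 7 would give a query-efficient algorithm of view $d-1$. By Theorem 8 the witness degree would be less than $d$. $\square$

**Note:** The efficient learner in statement 5 has exponent at most $4d$, by the view $2d$ algorithm of Theorem 9 and Lemma 4 with $\mathcal P_{\rm sq}$. We do not claim that the optimal exponent $2d$ can always be attained in polynomial time.

Theorem 1 applies to all the Boolean constant view classes listed in [6]. The two logarithmic view examples there are conjunctions with few relevant variables and decision lists under the uniform distribution. A nonconstant target of either kind has a literal that forces its value. Hence some $1\pm x_i$ vanishes on all instances of one label, and Corollary 6 applies with $d=1$. So none of these classes requires an estimate of a common attribute noise rate.

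The theorem also covers constraints that involve all the attributes. Fix $k$, and let $f^{-1}(1)$ be the solution set of any number of equations $q(x)=0$, where each $q$ has degree $k$ and integer coefficients of magnitude at most $n^k$. Conjunctions of conditions of the form "exactly $j$ of these literals are true" are an example. If $z$ violates the equation $q=0$, then $|q(z)|\ge1$. So $q^2/q(z)^2$ is an exact witness of degree $2k$ and polynomial norm.

**Corollary 11** *For fixed $k$, solution sets of systems of degree $k$ equations with integer coefficients of magnitude at most $n^k$ are efficiently learnable with attribute noise of unknown rate.*

In the other direction, for either label $b$, one of $\mathrm{AND}_k$ and $\mathrm{OR}_k$ takes the value $b$ at all points of $\{-1,1\}^k$ but one. The only exact witness for that point is its indicator function, which has degree exactly $k$. A class containing both functions therefore has witness degree at least $k$. For $k$-CNF this is tight, because the indicator of a violated clause is an exact witness of norm at most 1. The case of $k$-DNF is dual.

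**Corollary 12** *For $k$-CNF and $k$-DNF, the optimal exponents are $2k$ for attribute noise and $k$ for covering. No paddable class containing all conjunctions and all disjunctions has a sample-efficient learner in either model.*

The first statement extends Proposition 1 of [6], which treats conjunctions. The second shows that a union of two learnable classes need not be learnable.

## 7 Lower Bounds for Unknown Rates

We show that three restrictions in Theorem 1 cannot be dropped. In each case we give two learning problems with no common $\epsilon$-good hypothesis. If their observed examples are within total variation distance $\Delta$, then a learner with $\delta=1/3$ needs at least $1/(3\Delta)$ examples.

Let $|x|$ be the number of coordinates of $x$ equal to $-1$. Let $B_q$ be the distribution in which each coordinate is $-1$ independently with probability $q$.

**Proposition 1** *There is a class, not paddable, with two functions for each $n$ and an efficient SQ algorithm of view 1, that requires $2^{\Omega(n)}$ examples at $\epsilon=1/5$ when $\nu\in\{0,1/4\}$ is unknown.*

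**Proof:** Let $f_1$ accept when $|x|=0$, and let $f_2$ accept when $1\le|x|\le5n/16$. The SQ algorithm estimates $\Pr[f=1]$ to within $\epsilon/4$ and outputs 0 if the estimate is at most $3\epsilon/4$. Otherwise it identifies the target from $\sum_i\Pr[x_i=-1,\ f=1]$, which is 0 for $f_1$ and at least $\epsilon/2$ for $f_2$.

Both learning problems have equally likely labels. The first has target $f_1$, positives from $B_0$, negatives from $B_{1/4}$, and $\nu=1/4$. The second has target $f_2$, positives from $B_{1/4}$, negatives from $B_{3/8}$, and $\nu=0$. Each distribution is conditioned on having the stated label, which changes it by $2^{-\Omega(n)}$.

Up to this error, both problems show positives from $B_{1/4}$ and negatives from $B_{3/8}$. Before noise they give opposite labels to $B_{1/4}$. So the two errors of any hypothesis sum to at least $1/2-2^{-\Omega(n)}$. $\square$

Next let $\mathcal C_w$ be the following paddable class. A target is specified by a set of intervals of coordinates, each of length at most $w$. It accepts $x$ if none of these intervals is filled with $-1$'s.

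This class has a simple algorithm of view $w$. For each interval, ask for the probability that it is filled and the label is 1, with tolerance $\tau=\epsilon/(2nw)$. Keep the intervals whose answers are at most $\tau$. All the target's intervals are kept, and the error is at most $2\tau nw=\epsilon$. By Lemma 5, for known $\nu\le1/3$ the class is learnable in time $9^w\,\mathrm{poly}(n,1/\epsilon,1/\delta)$.

**Proposition 2** *Let $n$ be sufficiently large and $2\le w\le\frac12\log n$. If $\nu\in[1/4,1/3]$ is unknown, then learning $\mathcal C_w$ with $\epsilon=1/(5\log n)$ requires at least $n^{w-1}/9$ examples.*

The proof is in the Appendix. Taking $w=\lfloor\frac12\log n\rfloor$ shows that the polynomial time guarantee of [6] for logarithmic view fails at unknown rates, even for paddable classes.

**Proposition 3** *If both $\nu$ and $\eta$ are unknown, then no class containing the OR and the XOR of the same two variables is learnable with $\epsilon=1/11$, from any number of examples.*

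**Proof:** Let the other variables be uniform and independent, and put $a=\sqrt{17/2}$. The first problem has target XOR, $\nu=1/3$ and $\eta=0$. It gives weight $4$, $a$ or $1$ to each assignment with zero, one or two true variables, respectively. After noise, the weights of the labelled assignments, multiplied by 9, are as follows.

| true variables | label 1 | label 0 |
|---|---|---|
| zero | $4a$ | $17$ |
| one (each) | $5a$ | $10$ |
| two | $4a$ | $8$ |

The odds of label 1 are $2/a$ in the first row and $a/2$ in the others. So the same examples arise from target OR with $\nu=0$ and $\eta=2/(a+2)<1/2$, under the distribution proportional to the row sums. The assignment with two true variables has opposite labels in the two problems. Its probabilities are $1/(5+2a)$ and $(4a+8)/(45+18a)$, and both exceed $1/11$. $\square$

## Appendix

**Proof of Lemma 3:** Let $p$ have degree $d$ and $\|p\|=1$. For $|B|\le d$ put $q_B(x)=(\partial_Bp)(tx)$, where $\partial_B$ differentiates the multilinear expansion in the variables of $B$. This is a polynomial of degree $d-|B|$.

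Fix $x$ in the cube, and obtain $y$ by flipping each bit independently with probability $(1-t)/2$. Then $T_tg(x)=\mathbf E[g(y)]$ for every $g$. The variables $\zeta_i=y_i-tx_i$ are independent and bounded by 2, with mean zero and variance $1-t^2\ge\kappa$. Taylor expansion about $tx$, first of $p$ and then of $\partial_Ap$ evaluated at 0, gives
$$p(y)=\sum_Bq_B(x)\,\zeta_B,\tag{4}$$
$$\hat p(A)=\sum_{B\supseteq A}(-t)^{|B\setminus A|}\,x_{B\setminus A}\,q_B(x).\tag{5}$$
Both families contain the constant 1, so $L(1)\ge0$.

Consider $\mathcal P_{\rm sq}$. The quadratic form $q\mapsto L(q^2)$ is positive semidefinite on polynomials of degree $d$. By (4), $T_t(p^2)=\sum_B(1-t^2)^{|B|}q_B^2$, and so
$$L(T_t(p^2))\ge\kappa^d\sum_BL(q_B^2).$$
The right side of (5) has at most $N$ terms, each of degree $d$, and $x_{B\setminus A}^2=1$ on the cube. Cauchy–Schwarz for the semidefinite form gives
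$$\hat p(A)^2L(1)\le N\sum_{B\supseteq A}L(q_B^2).$$
Summing over $A$ yields $L(1)\le2^dN\sum_BL(q_B^2)$. Hence $L(T_t(p^2))\ge c_0L(1)$.

Now consider $\mathcal P_+$, so that $p\ge0$. By (4),
$$\kappa^d|q_B(x)|\le(1-t^2)^{|B|}|q_B(x)|=\big|\mathbf E[p(y)\zeta_B]\big|\le2^d\,T_tp(x).$$
Together with (5) this gives
$$1\le\sum_A|\hat p(A)|\le2^d\sum_B|q_B(x)|\le T_tp(x)/c_0.$$
Thus $T_tp-c_0$ is a nonnegative polynomial of degree $d$, and $L$ is nonnegative on it. $\square$

**Proof of Proposition 2:** We match moments on quadratically spaced points, a device used in [15] and [11]. Choose $\ell=\lfloor n/w\rfloor$ disjoint intervals of length $w$, called blocks. Put $K=\lceil w\log n\rceil\le\log^2n$. Since $3^w\le n^{0.8}$, for large $n$ we have
$$16K^63^w\le\ell.\tag{6}$$

Let $J+K$ be binomial with parameters $2K$ and $1/2$, and put $U=2KJ^2/\ell$. Then $0\le U\le2K^3/\ell\le1$. For every polynomial $q$ of degree less than $2K$,
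$$\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}q(j)=0.$$
So $J$ is even with probability $1/2$, and
$$\mathbf E[U^k\mid J\text{ even}]=\mathbf E[U^k\mid J\text{ odd}]\qquad(0\le k<K).\tag{7}$$

Let $Q$ be $B_{1/n}$ conditioned on $|x|\ge1$. Define $R_{\rm even}$ by drawing $x^0$ from $Q$, drawing $J$ conditioned to be even, and overwriting each block of $x^0$ with $-1$'s independently with probability $U$. Define $R_{\rm odd}$ in the same way with $J$ odd. Both learning problems have equally likely labels.

- In the first, the target accepts when $|x|=0$. Positives come from $B_0$ and negatives from $R_{\rm even}$. The noise rate is $\nu'=1/4+1/(2n)$, which is the result of composing the rates $1/n$ and $1/4$.
- In the second, the target accepts when no block is filled with $-1$'s. Positives come from $B_{1/n}$. Negatives come from $R_{\rm odd}$ followed by independent flips of rate $1/n$. Both distributions are conditioned on having the stated label. The noise rate is $1/4$.

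*The observed examples are close.* The conditioning changes the positives by at most $\ell n^{-w}\le n^{1-w}$. When $J$ is odd, each block is independently overwritten and then left unflipped with probability at least $(2K/\ell)(1-w/n)\ge K/\ell$. So the conditioning changes the negatives by at most $e^{-K}$.

Without the conditioning, the observed positives have the same distribution in both problems. The observed negatives are $R_{\rm even}$ and $R_{\rm odd}$ under noise of rate $\nu'$. To compare these, fix $x^0$ and let $P$ be the distribution of its noisy copy. Let $1+\psi_i$ be the likelihood ratio of a noisy overwritten block $i$ to a noisy block $i$ of $x^0$. This ratio is at most $3^w$ because $\nu'\ge1/4$. Under $P$ the $\psi_i$ are independent, with mean zero and variance at most $3^w$.

Given $U$, the observed negative has density $\prod_i(1+U\psi_i)$ with respect to $P$. Expand the product, and subtract its average over odd $J$ from its average over even $J$. By (7), all products of fewer than $K$ of the $\psi_i$ cancel. The remaining products are orthogonal. By (6), the squared $L^2(P)$ norm of the difference is at most
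$$\sum_{k\ge K}\binom\ell k\Big(\frac{2K^3}\ell\Big)^{2k}3^{wk}\le\sum_{k\ge K}\Big(\frac{4K^63^w}\ell\Big)^k\le\frac43\,4^{-K}.$$
The total variation distance is therefore at most $2^{-K}$, and this persists after averaging over $x^0$. Altogether
$$\Delta\le n^{1-w}+e^{-K}+2^{-K}\le3n^{1-w}.$$

*No hypothesis is good for both problems.* We have
$$\Pr[J=0\mid J\text{ even}]=2\binom{2K}K4^{-K}\ge\frac1{\sqrt K}\ge\frac1{\log n}.$$
If $h$ accepts at least half of $Q$, its error in the first problem is at least $1/(4\log n)>\epsilon$. Otherwise, since $B_{1/n}$ gives probability at least $1-1/e$ to $|x|\ge1$, its error in the second problem is at least
$$\frac12\left(\frac{1-1/e}2-n^{1-w}\right)>\frac18>\epsilon.$$
A learner therefore needs at least $1/(3\Delta)\ge n^{w-1}/9$ examples. $\square$
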